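\documentclass[sort&compress,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{example}{Example}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}

\begin{document}
\begin{frontmatter}

\title{Exact Smoothing Threshold for Dynamic Smooth Sliding Control with Nonresonant Unmodelled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much the Super-Twisting Algorithm must be smoothed to remain globally asymptotically stable under nonresonant unmodelled dynamics. The smoothed laws are the constant-gain $\delta$-approximations synthesized by the dynamic smooth sliding control (DSSC) of Peixoto, Serrantola and Lizarralde. The plant is an integrator driven through a delay and a stable, nonresonant, all-pole filter of any order. For constant disturbances, the sliding dynamics is proved to be globally asymptotically stable if and only if its linearization has no root in the open right half-plane. This gives the least admissible $\delta$. It also establishes a Kalman-type property for a loop with two integrators and two different nonlinearities. Nonresonance cannot be dropped: for every $M$, there are gains and a lightly damped second-order actuator for which the loop has a periodic motion, although $\delta$ exceeds $M$ times the linear threshold.
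\end{abstract}

\begin{highlights}
\item For an integrator with nonresonant all-pole input dynamics and delay, global stability of the DSSC with monotone dynamic functions depends only on their values at the origin.
\item The least smoothing is given in closed form for an unknown cascade of lags and delay with bounded total lag.
\item For resonant second-order actuators, the linear test is still exact if the predictor is slow enough. Otherwise it can fail by an arbitrarily large factor.
\end{highlights}

\end{frontmatter}

\section{Introduction}

The Super-Twisting Algorithm (STA) \cite{levant93} produces a continuous control, but its gain is infinite at the origin and it chatters when an actuator is inserted in the loop \cite{boiko05}. The order of these oscillations follows from homogeneity \cite{levant10}, and harmonic balance estimates their amplitude and frequency \cite{boiko05,perez17}. The usual remedy is to limit the gain near the origin. For the relay, Boiko \cite{boiko13} showed that this works only if the slope in the boundary layer is low enough.

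Smooth sliding control \cite{hsu97} filters the relay output and keeps an ideal sliding mode inside a predictor. With constant parameters, it avoids chattering under fast unmodelled dynamics \cite{hsu97,oliveira22}, and the law synthesized in sliding mode is linear. Peixoto, Serrantola and Lizarralde \cite{dssc} let the filter and the predictor depend on the error. Their scheme, the DSSC, synthesizes nonlinear approximations of the STA indexed by a parameter $\delta>0$. Their stability theorem excludes unmodelled dynamics, which they discuss by an approximate argument. A small $\delta$ is desirable for accuracy, while $\delta=0$ is the STA itself. We therefore ask: \emph{for a given actuator, what is the least $\delta$ that gives global asymptotic stability?}

Linearization gives a lower bound. Whether this bound suffices is a question of the type of Kalman's conjecture, which holds up to order three and fails from order four on \cite{fitts66,barabanov88}. The closest positive result that we know is that of Zhang, Tugal, Carrasco and Heath \cite{zhang18}, based on the clockwise property of Nyquist plots \cite{tesi92}. They treat one nonlinearity in feedback with a delayed nonresonant system that has no zeros and at most one integrator (in which case the conjecture is proved in a relaxed form). The present loop has two integrators, a controller zero, and different nonlinearities in the proportional and integral channels. Both slopes may vanish at infinity, and the standard actuator $1/(\mu s+1)^2$ already gives order four.

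The contributions, for an integrator plant, are: (i) a passivity inequality that handles both nonlinearities through a single signal; (ii) a necessary and sufficient condition for global stability with nonresonant all-pole dynamics of any order and delay, including the critical case; (iii) the resulting thresholds for $\delta$; and (iv) for resonant second-order actuators, a condition under which the linear test stays exact, and periodic motions showing that no fixed safety factor on $\delta$ can replace it.

\subsection{Notations and Terminologies}

A transfer function also denotes the corresponding causal operator. GAS means Lyapunov stable and globally attractive. When there is a delay $h$, the state includes the last $h$ time units of the control, with the supremum norm. Solutions of the switched loop are locally absolutely continuous, with $\sgn(0)=[-1,1]$. The norm of $L^1(0,\infty)$ is $\|\cdot\|_1$.

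\section{Problem Formulation}

Consider the plant
\begin{equation}
\dot\sigma=k_p(v+d)\,,\qquad v=A(s)u\,,\qquad A(s):=\frac{e^{-hs}}{B(s)}\,,\label{plant}
\end{equation}
where $u$ is the control, $d$ is a disturbance and $A$ represents the unmodelled dynamics, with arbitrary initial state. The DSSC of \cite{dssc}, written in terms of $u$, is
\begin{equation}
\tau_{av}\dot u=-u-u_0\,,\qquad
\dot{\hat\sigma}=-\frac{\hat\sigma}{\tau_m}+k_o(u+u_0)\,,\qquad
u_0=\varrho\sgn(\tilde\sigma)\,,\label{dssc}
\end{equation}
where $\tilde\sigma:=\sigma-\hat\sigma$, $\varrho$ is the modulation function, and $k_o,\tau_{av},\tau_m$ are the \emph{dynamic functions}.

\begin{rmk}{\bf (Relation with Trajectory Tracking)}
Model (\ref{plant}) is the reduced model on which \cite{dssc} bases its discussion of unmodelled dynamics, with a delay added. It arises, for instance, from a tracking error with $\ddot e=-a_p\dot e+k_p(v+d)$, by taking $\sigma=\dot e+l_0e$ and $l_0=a_p>0$.
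\end{rmk}

\subsection{Main Assumptions}

\begin{description}
\item[(A0)] $B$ is a real Hurwitz polynomial, $B(0)=1$, $h\ge0$, and the \emph{total lag} $T:=h+B'(0)$ is positive. We know a bound $\bar k_p\ge k_p>0$, a bound $c_A$ for the $L^\infty$ gain of $A$, and a continuous bound $\bar d(t)\ge|d(t)|$.
\item[(A1)] (Nonresonance) The polynomial $U(\lambda):=\lambda|B(j\sqrt\lambda)|^2$ is convex on $[0,\infty)$.
\item[(A2)] The dynamic functions are continuous, even, positive functions of $\sigma$, with $\inf\tau_{av}>0$. For $\sigma\ge0$, $b:=k_o\tau_{av}$ is strictly increasing and $\tau_m$ is nondecreasing. The function $f(\sigma):=\sigma/(b(\sigma)\tau_m(\sigma))$ is $C^1$ and strictly increasing.
\item[(A3)] $d$ is Lipschitz and, for some $d_1\in f(\mathbb R)$, the signal $\dot d-d_1$ is integrable and tends to zero.
\end{description}

Assumption (A1) holds whenever $|B(j\omega)|^2$ has nonnegative coefficients as a polynomial in $\omega^2$. It thus covers every cascade of first-order lags, second-order sections with damping ratio at least $1/\sqrt2$, and Butterworth filters. The lags and the delay need not be small. We call $A=1/(\mu s+1)$ a \emph{single lag}.

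\section{Sliding Dynamics}

\subsection{Existence of the Ideal Sliding Mode}

Since $v$ is not measured, we modify the modulation function of \cite{dssc} by using $\bar u(t):=\max_{[0,t]}|u|$:
\begin{equation}
\varrho:=|u|+\frac1{k_o}\left[\frac{|\sigma|}{\tau_m}+\bar k_p(c_A\bar u+\bar d)+\delta_\varrho\right],\qquad\delta_\varrho>0\,.\label{mod}
\end{equation}

\begin{lem}\label{reach}
Under (A0), (A2) and (A3), no solution of (\ref{plant})--(\ref{mod}) escapes in finite time, and $\tilde\sigma\equiv0$ after some finite time $t_s$.
\end{lem}
\begin{proof} See \ref{apA}, Part A. \end{proof}

\subsection{Synthesized Controller}

By (\ref{dssc}), $\dot{\hat\sigma}=-\hat\sigma/\tau_m-b\dot u$. Hence, for $t\ge t_s$,
\begin{equation}
u=-P(\sigma)+z\,,\qquad\dot z=-f(\sigma)\,,\qquad P(\sigma):=\int_0^\sigma\frac{ds}{b(s)}\,.\label{pi}
\end{equation}
We call (\ref{plant}), (\ref{pi}) the \emph{sliding dynamics}. Conversely, its solutions are motions of (\ref{plant})--(\ref{mod}) at least while $|\dot\sigma|\le\delta_\varrho$, because $\varrho$ then dominates the equivalent control $(\dot\sigma+\sigma/\tau_m)/k_o-u$.

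For constant $d$, the sliding dynamics has the single equilibrium $\sigma=0$, $u=v=-d$. Its characteristic function there is
\begin{equation}
\Delta(s):=s^2B(s)+g(s+\theta)e^{-hs}\,,\qquad g:=\frac{k_p}{b(0)}\,,\qquad\theta:=\frac1{\tau_m(0)}\,.\label{char}
\end{equation}
Since $f(\sigma)/\sigma$ decreases with $|\sigma|$, Assumption (A2) orders the slopes:
\begin{equation}
0\le f'(\sigma)\le\frac{1}{b(\sigma)\tau_m(\sigma)}\le\theta P'(\sigma)\le\theta P'(0)\,.\label{slopes}
\end{equation}

\section{Families of Smoothed Super-Twisting Laws}

The following families come from \cite{dssc}. The gains $\kappa_1,\kappa_2>0$ are constant, $r:=|\sigma|^{1/2}$, and one of $k_o,\tau_{av}$ is constant. In each family, (A2) holds and
\begin{equation}
g=k_p\kappa_1\ell\,,\qquad\theta=\nu\kappa_2\ell/\kappa_1\,,\label{gl}
\end{equation}
with the indicated $\ell$ and $\nu$.

\begin{example}{\bf (Logarithmic Approximation)}\label{ex1}
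Let $\hat\phi:=[r-\delta\ln(1+r/\delta)]\sgn(\sigma)$, $P=\kappa_1\hat\phi$ and $f=\kappa_2\hat\phi\hat\phi'$. Then $b=2(r+\delta)/\kappa_1$, and $\tau_m=\kappa_1\sigma/(\kappa_2\hat\phi)$ increases with $|\sigma|$ by concavity. Moreover, $f'=\kappa_2\delta\ln(1+r/\delta)/[4r(r+\delta)^2]>0$. Here $\ell=1/(2\delta)$ and $\nu=1$.
\end{example}

\begin{example}{\bf (Square-Root Dynamic Functions)}\label{ex2}
Let $b=2(r+\delta)/\kappa_1$ and $\tau_m=\kappa_1(r+\delta)/\kappa_2$. Then $f'=\kappa_2\delta/[2(r+\delta)^3]>0$, $\ell=1/(2\delta)$ and $\nu=2$.
\end{example}

\begin{example}{\bf (Approximation with a Linear Term)}\label{ex3}
In Example~\ref{ex1}, take instead $\hat\phi:=\phi_a\sigma/(r+\delta)+\phi_b\sigma$, with $\phi_a>0$ and $\phi_b\ge0$. For $\sigma>0$, this function is strictly concave, and $f/\kappa_2$ is the product of the increasing functions $\hat\phi/r$ and $r\hat\phi'$. Here $\ell=\phi_a/\delta+\phi_b$ and $\nu=1$.
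\end{example}

\section{Exact Stability Threshold}

\subsection{Closed-Loop Convergence Results}

We begin with a frequency criterion that does not require (A1).

\begin{prop}\label{crit}
Assume (A0) and (A2). Suppose that, for some $k\ge\theta$,
\begin{equation}
\Real Z(j\omega)\ge0\quad\forall\omega>0\,,\qquad Z(s):=\frac{s^2+g(s+\theta)A(s)}{s(s+k)}\,.\label{pr}
\end{equation}
Then the sliding dynamics is GAS for constant $d$. For every $d$ satisfying (A3), all solutions of (\ref{plant})--(\ref{mod}) satisfy
\begin{equation}
\sigma(t)\to\sigma_*:=f^{-1}(d_1)\,,\qquad\dot\sigma(t)\to0\,,\qquad\dot u(t)\to-d_1\,.\label{conv}
\end{equation}
\end{prop}
\begin{proof}
The idea is to feed the actual control to a copy of the predictor whose dynamic functions are frozen at $\sigma=0$. The ordering (\ref{slopes}) yields a passivity inequality for the output of this copy. See \ref{apA} for the complete proof.
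\end{proof}

Let $\varphi(\omega):=h\omega+\arg B(j\omega)$ be the phase lag, which increases continuously from zero, and define
\[
\Theta(\omega):=\omega\cot\varphi(\omega)\,,\qquad G(\omega):=\omega|B(j\omega)|\sin\varphi(\omega)\,.
\]
Assume (A1) and exclude the single lag. As $\varphi$ goes from $0$ to $\pi/2$, $G$ increases strictly, and $\Theta$ decreases strictly from $1/T$ to $0$ (Lemma~\ref{convex}). If $\tau_m(0)>T$, let $\omega_c$ be the frequency in this range with $\Theta(\omega_c)=\theta$.

\begin{thm}\label{main}
Assume (A0)--(A2). For constant $d$, the following are equivalent:
\begin{enumerate}
\item[(i)] the sliding dynamics is GAS;
\item[(ii)] $\Delta$ has no zero with positive real part;
\item[(iii)] $\tau_m(0)\ge T$ if $A$ is a single lag and, in all other cases,
\begin{equation}
\tau_m(0)>T\qquad\mbox{and}\qquad\frac{k_p}{k_o(0)\tau_{av}(0)}\le G(\omega_c)\,.\label{cond}
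\end{equation}
\end{enumerate}
If they fail, the equilibrium is unstable. If they hold, all solutions of (\ref{plant})--(\ref{mod}) satisfy (\ref{conv}), for every $d$ satisfying (A3).
\end{thm}
\begin{proof}
A convexity property of the frequency response, proved in \ref{apB}, supplies a $k>\theta$ for which (\ref{pr}) holds up to and including the gain $G(\omega_c)$. See \ref{apC} for the complete proof.
\end{proof}

\subsection{The Least Admissible Smoothing}

\begin{cor}\label{thr}
Consider Examples~\ref{ex1}--\ref{ex3} with constant $d$, and let $\rho:=\nu\kappa_2/(k_p\kappa_1^2)$.
\begin{enumerate}
\item[(a)] Assume (A0) and (A1), and exclude the single lag. The equation $\Theta(\omega)=\rho G(\omega)$ has one solution $\omega_*$ with $0<\varphi<\pi/2$. The sliding dynamics is GAS if and only if $k_p\kappa_1\ell\le G(\omega_*)$. For Examples~\ref{ex1} and~\ref{ex2}, this reads
\[
\delta\ge\delta_*:=\frac{k_p\kappa_1}{2G(\omega_*)}\,.
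\]
\item[(b)] For Examples~\ref{ex1} and~\ref{ex2}, the sliding dynamics is GAS for all $k_p\in(0,\bar k_p]$ and all $A=e^{-hs}/\prod_i(\mu_is+1)$, of any order and with total lag $0<T\le\bar T$, if and only if
\[
\delta\ge\frac{\bar k_p\kappa_1\bar T}{2\varphi_*\sin\varphi_*}\,,\qquad
\varphi_*:=\arccos\frac{\sqrt{1+4\bar\rho^2}-1}{2\bar\rho}\,,\qquad
\bar\rho:=\frac{\nu\kappa_2}{\bar k_p\kappa_1^2}\,.
\]
\end{enumerate}
\end{cor}
\begin{proof}
(a) Monotonicity of $\Theta$ and $G$ gives a unique $\omega_*$, and $\theta=\rho g$ by (\ref{gl}). If $g\le G(\omega_*)$, then $\theta\le\Theta(\omega_*)$, so $\omega_c\ge\omega_*$ and (\ref{cond}) holds. Otherwise, $\theta\ge1/T$ or $\omega_c<\omega_*$, and (\ref{cond}) fails.

(b) The inequality is part (a) for $A=e^{-\bar Ts}$ and $k_p=\bar k_p$, so it is necessary. It implies $\tau_m(0)>\bar T$, which settles the single lags. For the other cascades, $\varphi(\omega)\le\bar T\omega$, so $\omega_c$ is at least its value for the pure delay $\bar T$. Since $|B(j\omega)|\ge1$, the same is true of $G(\omega_c)=\omega_c^2|B(j\omega_c)|/\sqrt{\omega_c^2+\theta^2}$.
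\end{proof}

\begin{rmk}{\bf (One and Two Lags)}
For Examples~\ref{ex1} and~\ref{ex2}, and the two actuators mentioned in \cite{dssc}, the thresholds are
\[
\delta_*=\frac{\nu\kappa_2\mu}{2\kappa_1}\quad\mbox{for }\frac1{\mu s+1}\,,\qquad
\delta_*=\mu\left(\frac{k_p\kappa_1}4+\frac{\nu\kappa_2}{\kappa_1}\right)\quad\mbox{for }\frac1{(\mu s+1)^2}\,.
\]
The second is minimized by $\kappa_1=2\sqrt{\nu\kappa_2/k_p}$, with value $\mu\sqrt{\nu k_p\kappa_2}$.
\end{rmk}

\begin{rmk}{\bf (Cost of Smoothing)}
In Example~\ref{ex2} with $\delta\ge\delta_*$, a ramp disturbance with $|d_1|=\alpha^2\kappa_2/2$, $0\le\alpha<1$, leaves the constant offset $|\sigma_*|=\delta^2\alpha^2/(1-\alpha)^2$ and no residual oscillation.
\end{rmk}

\section{Resonant Actuators}

Now let $A=1/(\mu^2s^2+2\zeta\mu s+1)$, with $\mu,\zeta>0$. Assumption (A1) fails when $\zeta<1/\sqrt2$. By the Routh--Hurwitz test, $\Delta$ has no zero with positive real part if and only if
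\begin{equation}
2\zeta\mu\theta+\frac{\mu g}{2\zeta}\le1\,,\label{routh}
\end{equation}
and it is Hurwitz when the inequality is strict. In Example~\ref{ex2}, the left-hand side equals $\delta_{lin}/\delta$, where
\[
\delta_{lin}:=\mu\left(\frac{k_p\kappa_1}{4\zeta}+\frac{2\zeta\kappa_2}{\kappa_1}\right).
\]

\begin{thm}\label{res}
Consider this second-order actuator under (A0) and (A2).
\begin{enumerate}
\item[(a)] If $\tau_m(0)\ge\mu/\zeta$ and $d$ is constant, the sliding dynamics is GAS if and only if (\ref{routh}) holds.
\item[(b)] For all $M>1$ and $k_p,\delta_\varrho>0$, there exist positive $\mu,\zeta,\kappa_1,\kappa_2$ and $\delta>M\delta_{lin}$ such that (\ref{plant})--(\ref{mod}), with Example~\ref{ex2} and $d=0$, has a sliding motion in which $\sigma$ and $u$ are periodic and nonconstant.
\end{enumerate}
\end{thm}
\begin{proof}
As in the examples of Fitts \cite{fitts66}, part (b) involves two lightly damped modes. We place them near a $1:n$ resonance, with $n$ large, and construct the orbit by Lyapunov--Schmidt reduction. See \ref{apD} for both parts.
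\end{proof}

\begin{rmk}{\bf (Harmonic Balance Misses These Orbits)}
The describing functions of $P$ and $f$ are averages of $P'$ and $f'$ with the same weight. By (\ref{slopes}), the quasi-linear loop has values of $g$ and $\theta$ no larger than those in (\ref{char}). In Theorem~\ref{res}(b), it is therefore Hurwitz at every amplitude, and first-harmonic balance predicts no oscillation. We make no claim about the stability of the orbits.
\end{rmk}

\section{Conclusion}

For an integrator with nonresonant all-pole input dynamics and delay, the constant-gain DSSC approximations of the STA considered here are globally stable in sliding mode exactly when their linearization has no growing mode. The predictor must be at least as slow as the total lag, and the gain at the origin must respect an explicit bound. Resonance can invalidate this test by an arbitrarily large factor. The results do not cover the state-dependent gains of \cite{dssc}, plants with zero dynamics, or constant modulation. The least damping ratio above which (\ref{routh}) is exact for all gains is positive and at most $1/\sqrt2$; we have not determined it.

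\begin{thebibliography}{99}
\bibitem{levant93} A. Levant, Sliding order and sliding accuracy in sliding mode control, Int. J. Control 58 (1993) 1247--1263.
\bibitem{boiko05} I. Boiko, L. Fridman, Analysis of chattering in continuous sliding-mode controllers, IEEE Trans. Automat. Control 50 (2005) 1442--1446.
\bibitem{levant10} A. Levant, Chattering analysis, IEEE Trans. Automat. Control 55 (2010) 1380--1389.
\bibitem{perez17} U. P\'erez-Ventura, L. Fridman, Is it reasonable to substitute discontinuous SMC by continuous HOSMC?, arXiv:1705.09711 (2017).
\bibitem{boiko13} I. Boiko, Chattering in sliding mode control systems with boundary layer approximation of discontinuous control, Int. J. Systems Sci. 44 (2013) 1126--1133.
\bibitem{hsu97} L. Hsu, Smooth sliding control of uncertain systems based on a prediction error, Int. J. Robust Nonlinear Control 7 (1997) 353--372.
\bibitem{oliveira22} T. R. Oliveira, L. Hsu, E. V. L. Nunes, Smooth sliding control to overcome chattering arising in classical SMC and super-twisting algorithm in the presence of unmodeled dynamics, J. Franklin Inst. 359 (2022).
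\bibitem{dssc} A. J. Peixoto, W. G. Serrantola, F. Lizarralde, Dynamic smooth sliding control applied to UAV trajectory tracking, arXiv:2310.14128 (2023).
\bibitem{fitts66} R. E. Fitts, Two counterexamples to Aizerman's conjecture, IEEE Trans. Automat. Control 11 (1966) 553--556.
\bibitem{barabanov88} N. E. Barabanov, On the Kalman problem, Siberian Math. J. 29 (1988) 333--341.
\bibitem{zhang18} J. Zhang, H. Tugal, J. Carrasco, W. P. Heath, Absolute stability of systems with integrator and/or time delay via off-axis circle criterion, IEEE Control Systems Letters 2 (2018) 411--416.
\bibitem{tesi92} A. Tesi, A. Vicino, G. Zappa, Clockwise property of the Nyquist plot with implications for absolute stability, Automatica 28 (1992) 71--80.
\bibitem{zf68} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
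\bibitem{gant} F. R. Gantmacher, The Theory of Matrices, Vol. II, Chelsea, 1959, Ch. XV.
\bibitem{diek} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, H.-O. Walther, Delay Equations, Springer, 1995, Ch. VII.
\bibitem{nist} F. W. J. Olver et al. (Eds.), NIST Handbook of Mathematical Functions, Cambridge Univ. Press, 2010, Section 5.12.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{reach} and Proposition~\ref{crit}}\label{apA}

\medskip\noindent{\bf Part A: Reaching Phase}\medskip

We have $|v|\le c_A\bar u+\pi_v$, where $\pi_v$ is due to the initial state of $A$ and decays exponentially. From (\ref{plant}) and (\ref{dssc}),
\[
\dot{\tilde\sigma}=-\frac{\tilde\sigma}{\tau_m}-k_ou_0+\left[k_p(v+d)+\frac\sigma{\tau_m}-k_ou\right].
\]
By (\ref{mod}), $\frac d{dt}|\tilde\sigma|\le-\delta_\varrho+k_p\pi_v$ almost everywhere on $\{\tilde\sigma\ne0\}$. In addition,
\[
|\dot u|\le\frac{2\bar u}{\inf\tau_{av}}+\frac{\theta|\sigma|+\bar k_p(c_A\bar u+\bar d)+\delta_\varrho}{b(0)}\,,\qquad
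|\dot\sigma|\le k_p(c_A\bar u+\pi_v+\bar d)\,.
\]
Gronwall's inequality, applied to $\bar u+\max_{[0,t]}|\sigma|$, excludes finite escape. Eventually $k_p\pi_v\le\delta_\varrho/2$, so $\tilde\sigma$ reaches zero in finite time and stays there. This proves Lemma~\ref{reach}.

\medskip\noindent{\bf Part B: A Passivity Inequality}\medskip

The next lemma combines a Popov term, a slope term of Yakubovich type, and inequalities of Zames--Falb type \cite{zf68}. We write $\dot p$ for $\frac d{dt}p(x(t))$, and similarly for other functions of $x$.

\begin{lem}\label{pass}
Let $p,q\in C^1(\mathbb R)$ vanish at zero, with $0\le q'\le p'\le1$. Let $x\in C^1[0,\infty)$, $x(0)=0$, and
\begin{equation}
\dot y+\theta y=\dot p+\theta q(x)\,,\qquad y(0)=0\,.\label{frozen}
\end{equation}
Put $N(x):=\int_0^xq(s)(1-p'(s))\,ds$. Then, for all $k\ge\theta$ and $t\ge0$,
\begin{equation}
\int_0^t(\dot y+ky)(\dot x-\dot y)\ \ge\ kN(x(t))+\int_0^tp'(1-p')\dot x^2\ \ge\ 0\,.\label{iqc}
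\end{equation}
\end{lem}
\begin{proof}
Let $H:=p-q$, which is nondecreasing, and $w:=p(x)-y$. Then
\[
\dot w=\theta(H(x)-w)\,,\qquad w(0)=0\,,\qquad y=q(x)+\dot w/\theta\,.
\]
We claim that every nondecreasing $C^1$ function $m$ with $m(0)=0$ satisfies
\begin{equation}
\int_0^tm(x)\dot w\ge0\,,\qquad\int_0^t\dot m\,\dot w\ge0\,.\label{zf}
\end{equation}
Replacing $H(x)$ by $H(x)+\epsilon x$ in the equation for $w$ and letting $\epsilon\downarrow0$, we may assume that $H$ is a diffeomorphism of $\mathbb R$. Put $\xi:=H^{-1}(w)$. Since $\dot w$ has the sign of $x-\xi$, we have $(m(x)-m(\xi))\dot w\ge0$. Hence
\[
\int_0^tm(x)\dot w\ge\int_0^{\xi(t)}m(s)H'(s)\,ds\ge0\,.
\]
Next, $S:=\int_\xi^xm'(s)(H(s)-w)\,ds$ is nonnegative, vanishes at $t=0$, and satisfies
\[
\dot S=\dot m\,\dot w/\theta-(m(x)-m(\xi))\dot w\le\dot m\,\dot w/\theta\,.
\]
This proves (\ref{zf}). With the nondecreasing function $\bar p(x):=x-p(x)$, we now have
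\[
\dot y+ky=\dot p+kq+(k/\theta-1)\dot w\,,\qquad\dot x-\dot y=\dot{\bar p}+\dot w\,.
\]
In the product, the terms $\dot p\dot{\bar p}$ and $kq\dot{\bar p}$ integrate to the middle member of (\ref{iqc}). The remaining terms are nonnegative multiples of $\dot p\dot w$, $q\dot w$, $\dot{\bar p}\dot w$ and $\dot w^2$. Their integrals are nonnegative by (\ref{zf}).
\end{proof}

\medskip\noindent{\bf Part C: Sliding Phase}\medskip

\emph{Step 1: normalization.} Define
\[
p(x):=b(0)[P(\sigma_*+x)-P(\sigma_*)]\,,\qquad q(x):=\frac{b(0)}\theta[f(\sigma_*+x)-d_1]\,.
\]
By (\ref{slopes}), $0\le q'\le p'\le1$. By (A2), $q$ is strictly increasing, $0<p'<1$ except at one point, and $1-p'$ is bounded away from zero for large $|x|$. Thus $N$ is positive definite and radially unbounded.

Move the time origin to $t_s+h$, so that $\dot\sigma$ is locally Lipschitz for $t\ge0$. Fix a smooth function $\chi(t)$ that vanishes near $0$ and equals $1$ for $t\ge1$. Put $x:=\chi\,(\sigma-\sigma_*)$ and define $y$ by (\ref{frozen}). For $t\ge1$, (\ref{pi}) gives
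\begin{equation}
k_p(\dot u+d_1)=-g(\dot p+\theta q)=-g(\dot y+\theta y)\,.\label{udot}
\end{equation}
Therefore, with all operators now acting from zero initial state,
\begin{equation}
\ddot x=-gA(s)[\dot y+\theta y]+\varepsilon\,,\qquad t\ge0\,.\label{xdd}
\end{equation}
Here $\varepsilon$ is bounded on $[0,1+h]$, and afterwards equals $k_p(\dot d-d_1)$ plus a free response of $1/B$. So $\varepsilon$ is bounded, integrable and tends to zero. For constant $d$, the sliding dynamics is globally Lipschitz, so $\|\varepsilon\|_1$ is at most a constant times the distance from the state at $t_s$ to the equilibrium.

\emph{Step 2: boundedness.} Let $a:=\dot y+ky$, $R(t):=\int_0^ta$ and $E(t):=\int_0^t\varepsilon$. Integration of (\ref{xdd}) gives
\begin{equation}
\dot x=-gA(s)\frac{s+\theta}{s+k}R+E\,,\qquad\dot x-\dot y=-Z(s)a+E\,.\label{lin}
\end{equation}
Write $Z=c/s+Z_0$, with $c:=g\theta/k>0$. The function $Z_0$ is analytic and bounded in the closed right half-plane, and $\Real Z_0(j\omega)\ge0$ by (\ref{pr}). Causality and Plancherel's theorem give $\int_0^ta\,Z_0a\ge0$. Integrating $aE$ by parts, we obtain
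\[
\int_0^ta(\dot x-\dot y)\le-\frac c2R(t)^2+2\|\varepsilon\|_1\max_{[0,t]}|R|\,.
\]
Together with (\ref{iqc}), this yields, for all $t$,
\begin{equation}
|R(t)|\le\frac{4\|\varepsilon\|_1}c\,,\qquad kN(x(t))+\int_0^tp'(1-p')\dot x^2\le\frac{8\|\varepsilon\|_1^2}c\,.\label{bounds}
\end{equation}
By (\ref{lin}) and (\ref{bounds}), $\sup|x|$ and $\sup|\dot x|$ are finite and tend to zero with $\|\varepsilon\|_1$. By (\ref{frozen}) and (\ref{xdd}), $\ddot x$ is bounded.

\emph{Step 3: $\dot x\to0$.} Otherwise, since $\ddot x$ is bounded, there are $\eta,l>0$ and infinitely many disjoint time intervals of length $l$ on which $|\dot x|\ge\eta$. On each of them, $x$ sweeps an interval of length at least $\eta l$ inside a fixed compact set. The contribution to the integral in (\ref{bounds}) is at least $\eta\int p'(1-p')\,dx$ over the swept interval. This has a uniform positive lower bound, which contradicts (\ref{bounds}).

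\emph{Step 4: conclusion.} The function $A_1(s):=(A(s)-1)/s$ has an integrable impulse response, so $A(s)q-q=A_1(s)\dot q\to0$. Hence (\ref{xdd}) gives $\ddot x+g\theta q(x)\to0$. Integrating over $[t,t+1]$ and using $\dot x\to0$, we get $q(x(t))\to0$. Thus $x\to0$, and (\ref{conv}) follows from (\ref{udot}).

For constant $d$, we have $u+d=\dot\sigma/k_p-A_1(s)\dot u$, up to an exponentially decaying term that is linear in the initial deviation from the equilibrium. So $u+d$ tends to zero and, by Step 2, is uniformly small when that deviation is small. The same follows for the deviations of $z$ and of the state of $A$. This proves GAS. \qed

\section{Convexity of the Frequency Response}\label{apB}

On the range $0<\varphi<\pi$, define
\[
\lambda:=\omega^2\,,\qquad\vartheta:=\frac1T-\Theta(\omega)\,,\qquad W:=\frac{\omega^3|B(j\omega)|}{\sin\varphi(\omega)}\,.
\]
All three extend continuously by zero at $\omega=0$.

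\begin{lem}\label{convex}
Assume (A0) and (A1), and exclude the single lag. On the range $0\le\varphi<\pi$, $\vartheta$ increases strictly with $\omega$, $\lambda$ is a concave function of $\vartheta$, and $W$ is a convex function of $\vartheta$.
\end{lem}
\begin{proof}
First let $h=0$, so $\deg B\ge2$. Write $B(j\omega)=B_e(\lambda)+j\omega B_o(\lambda)$. Then $\Theta=B_e/B_o$ and $W=U/B_o$. For a Hurwitz polynomial, the Hermite--Biehler theorem in partial-fraction form \cite{gant} states that
\[
B_o=T\prod_i(1-\beta_i\lambda)\,,\qquad
\frac{B_e}{B_o}=\frac1T-c_0\lambda-\sum_i\frac{c_i\lambda}{1-\beta_i\lambda}\,,
\]
with $\beta_1>\beta_2>\dots>0$, $c_i>0$ and $c_0\ge0$. If $\deg B=2$, the sum is empty and $c_0>0$; we then put $\beta_1=0$. The range $\varphi<\pi$ is $\beta_1\lambda<1$. There, $\vartheta$ is strictly increasing and convex in $\lambda$, which proves the first two claims.

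Introduce $\xi:=\lambda/(1-\beta_1\lambda)$. Since
\[
\lambda=\frac\xi{1+\beta_1\xi}\,,\qquad\frac\lambda{1-\beta_i\lambda}=\frac\xi{1+(\beta_1-\beta_i)\xi}\,,
\]
$\vartheta$ is increasing and concave in $\xi$. Hence $\xi$ is convex in $\vartheta$. Moreover,
\[
W=(1+\beta_1\xi)V(\lambda)\,,\qquad V:=\frac UT\prod_{i\ge2}(1-\beta_i\lambda)^{-1}\,.
\]
By (A1) and $U'(0)=1$, each factor of $V$ is nonnegative, nondecreasing and convex. So $V$ has these properties, $W$ increases with $\xi$, and
\[
\frac{d^2W}{d\xi^2}=\frac{V''(\lambda)}{(1+\beta_1\xi)^3}\ge0\,.
\]
By composition, $W$ is convex in $\vartheta$.

For $h>0$, apply this case to $B(s)(1+hs/m)^m$, $m\ge2$. These polynomials have total lag $T$ and satisfy (A1), since $U$ is multiplied by $(1+h^2\lambda/m^2)^m$. Their phase lags are at most $\varphi$, and their functions $\vartheta$ and $W$ converge pointwise to those of $A$ as $m\to\infty$. The limit $\vartheta$ is nondecreasing, real-analytic and unbounded, hence strictly increasing. The three-point inequalities expressing convexity and concavity pass to the limit.
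\end{proof}

\section{Proof of Theorem~\ref{main}}\label{apC}

Direct computation gives $(k^2+\omega^2)\Real Z(j\omega)=\omega^2(1-J(\omega))$, where
\begin{equation}
J(\omega):=g\,\frac{(k\theta+\omega^2)\sin\varphi-(k-\theta)\omega\cos\varphi}{\omega^3|B(j\omega)|}\,.\label{J}
\end{equation}

\medskip\noindent{\bf Part A: Sufficiency of (iii), Except for a Single Lag}\medskip

Let $g_c:=G(\omega_c)\ge g$ and $D:=W/g_c-\lambda$. By Lemma~\ref{convex}, $D$ is convex in $\vartheta$. At $\omega_c$, it equals $\omega_c^2/\sin^2\varphi-\omega_c^2=\theta^2$. A supporting line at this point gives a number $\kappa$ such that
\begin{equation}
W/g_c-\lambda\ge\theta^2+\kappa(\theta-\Theta)\qquad\mbox{whenever }0\le\varphi<\pi\,.\label{support}
\end{equation}
At $\omega=0$, this reads $\kappa(1/T-\theta)\ge\theta^2$. So $\kappa>0$, and we may take $k:=\theta+\kappa$. For $0<\varphi<\pi$, (\ref{J}) and (\ref{support}) give
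\[
J=\frac gW\left[\lambda+\theta^2+\kappa(\theta-\Theta)\right]\le\frac g{g_c}\le1\,.
\]
If $\varphi$ reaches $\pi$, write $J=\bar J\sin(\varphi-\alpha)$, with
\[
\bar J:=\frac{g\sqrt{(1+k^2/\lambda)(1+\theta^2/\lambda)}}{\sqrt{U(\lambda)}}\,,\qquad
\alpha:=\arctan\frac{\kappa\omega}{k\theta+\lambda}\in[0,\pi/2)\,.
\]
The angle $\varphi-\alpha$ equals $\pi/2$ at some $\omega_1$ with $\varphi(\omega_1)<\pi$. Since $\bar J$ decreases, $J(\omega)\le\bar J(\omega_1)=J(\omega_1)\le1$ for $\omega\ge\omega_1$. Thus (\ref{pr}) holds, and Proposition~\ref{crit} gives (i) and (\ref{conv}).

\medskip\noindent{\bf Part B: Sufficiency of (iii) for a Single Lag}\medskip

Here $T=\mu$, and (\ref{pr}) reads
\[
\mu^2\lambda^2+(1-g\mu)\lambda+g[k(1-\mu\theta)-\theta]\ge0\qquad\forall\lambda>0\,.
\]
If $\mu\theta<1$, this holds for large $k$.

If $\mu\theta=1$, we replace Steps 2 and 3 of \ref{apA}, Part C. With $w$ and $H$ as in Lemma~\ref{pass}, (\ref{xdd}) becomes $\ddot x=-g\theta q(x)-g\dot w+\varepsilon$. By (\ref{zf}) with $m(x)=x-H(x)$, and since $\dot H=\dot w+\ddot w/\theta$, we have $\int_0^t\dot x\dot w\ge\int_0^t\dot H\dot w\ge\int_0^t\dot w^2$. Multiplication by $\dot x$ therefore gives
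\[
\frac{\dot x(t)^2}2+g\theta\int_0^{x(t)}q(s)\,ds+g\int_0^t\dot w^2\le\|\varepsilon\|_1\max_{[0,t]}|\dot x|\,.
\]
This yields the bounds on $x$, $\dot x$ and $\ddot x$ of Step 2. Since $\ddot w$ is bounded, it also gives $\dot w\to0$. So the oscillation of $H(x)=w+\dot w/\theta$ on $[t,t+1]$ tends to zero. The function $H$ is strictly increasing: otherwise (\ref{slopes}) would make $f(\sigma)/\sigma$ constant on an interval. Hence the oscillation of $x$ on $[t,t+1]$ tends to zero, and $\dot x\to0$ because $\ddot x$ is bounded. Step 4 applies unchanged.

\medskip\noindent{\bf Part C: Necessity}\medskip

The sliding dynamics is an ordinary or retarded equation with a $C^1$ right-hand side. For such equations, a characteristic root with positive real part implies instability \cite{diek}. So (i) implies (ii), and it remains to find such a root when (iii) fails. For a single lag, this is the Routh--Hurwitz test for $\mu s^3+s^2+gs+g\theta$.

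In the other cases, consider on the closed first quadrant, minus the origin,
\[
\Lambda(s):=2\log s+hs+\log B(s)-\log(s+\theta)-\log g\,,
\]
with the branches that are real for $s>0$. Every solution of $\Lambda(s)=j\pi$ is a zero of $\Delta$. On the imaginary axis,
\[
\Lambda(j\omega)=\log\frac{\sqrt{U(\lambda)}}{g\sqrt{1+\theta^2/\lambda}}+j(\pi+\psi)\,,\qquad\psi:=\varphi-\arctan\frac\omega\theta\,.
\]
The real part increases strictly from $-\infty$ to $+\infty$; let $\omega_g$ be its zero. We have $\psi>0$ whenever $\varphi\ge\pi/2$ or $\Theta<\theta$. If $\theta\ge1/T$, this covers all $\omega>0$. If $\theta<1/T$ and $g>G(\omega_c)$, the real part at $\omega_c$ is $\log(G(\omega_c)/g)<0$, so $\omega_g>\omega_c$. In both cases, $\psi(\omega_g)>0$.

Take a quarter annulus whose radii are so small and so large that $\Real\Lambda\ne0$ on both arcs. The image of its boundary meets the ray $\{jt:t\ge\pi\}$ only at $\Lambda(j\omega_g)\neq j\pi$, where it crosses the ray. Its winding number about $j\pi$ is therefore nonzero. By the argument principle, $\Delta$ has a zero in the open first quadrant. \qed

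\section{Proof of Theorem~\ref{res}}\label{apD}

\medskip\noindent{\bf Part A: Slow Predictor}\medskip

Necessity follows by linearization. For sufficiency, scale time so that $\mu=1$. Then $\varphi<\pi$ at all frequencies, and
\[
\Theta=\frac{1-\lambda}{2\zeta}\,,\qquad W=\frac{\lambda[(1-\lambda)^2+4\zeta^2\lambda]}{2\zeta}\,.
\]
With $\lambda_c:=1-2\zeta\theta$, (\ref{routh}) states that $g\le g_c:=2\zeta\lambda_c$. Subtract from $W/g_c-\lambda$ its tangent line at $\lambda_c$. The result is a cubic with positive leading coefficient and a double root at $\lambda_c$. Its roots add up to $2-4\zeta^2$, so the third is $4\zeta(\theta-\zeta)\le0$. The cubic is thus nonnegative for $\lambda\ge0$. Since $\Theta$ is affine in $\lambda$, this is (\ref{support}), and the argument of \ref{apC}, Part A, applies.

\medskip\noindent{\bf Part B: Periodic Motions}\medskip

\emph{Step 1: the equation.} In Example~\ref{ex2}, put $\delta=1/\epsilon$, $X=\sigma$ and
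\[
p_\epsilon(X):=\int_0^X\frac{ds}{1+\epsilon|s|^{1/2}}\,,\qquad q_\epsilon(X):=\frac X{(1+\epsilon|X|^{1/2})^2}\,.
\]
For $d=0$, the sliding dynamics is equivalent to
\begin{equation}
X^{(4)}+L\ddot X+Cq_\epsilon(X)+a\left[\dddot X+\gamma\frac d{dt}p_\epsilon(X)\right]=0\,,\label{four}
\end{equation}
where $L=1/\mu^2$, $a=2\zeta/\mu$, $a\gamma=g/\mu^2$ and $C=g\theta/\mu^2$. Any positive $L,a,\gamma,C,\epsilon$ are realized by positive $\mu,\zeta,\kappa_1,\kappa_2,\delta$, and
\begin{equation}
\frac{\delta_{lin}}\delta=\frac{C/\gamma+\gamma}L\,.\label{ratio}
\end{equation}
Fix an odd $n\ge3$, and set $L=n^2+1+\epsilon L_1$, $C=n^2+\epsilon C_1$ and $a=\epsilon^2$. Then (\ref{four}) becomes $\mathcal LX+\epsilon\mathcal N=0$, where $\mathcal L:=(\partial_t^2+1)(\partial_t^2+n^2)$ and
\[
\mathcal N:=L_1\ddot X+C_1q_\epsilon(X)-n^2X|X|^{1/2}\frac{2+\epsilon|X|^{1/2}}{(1+\epsilon|X|^{1/2})^2}+\epsilon\left[\dddot X+\gamma\frac d{dt}p_\epsilon(X)\right].
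\]
We seek $X$ in the Sobolev space $H^3$ of $2\pi$-periodic functions, near $X_0:=\cos t+\beta\cos nt$, where $0<\beta<1/n$. Let $\langle\cdot,\cdot\rangle$ be the $L^2$ pairing over a period, and choose
\[
\gamma=\gamma_\epsilon(X):=-\frac{\langle\ddot X,\ddot X\rangle}{\langle p_\epsilon(X),\ddot X\rangle}\,,\qquad\mbox{so that}\qquad\gamma_0(X_0)=\frac{1+n^4\beta^2}{1+n^2\beta^2}\,.
\]
With this choice, integration by parts gives the identity
\begin{equation}
\langle\mathcal LX+\epsilon\mathcal N,\dot X\rangle=0\,.\label{energy}
\end{equation}
Since $H^3$ embeds in the continuous functions, $\mathcal N$ is a $C^1$ map of $(X,L_1,C_1)$ into $H^{-1}$ near $X_0$. The map and its derivative are jointly continuous in these variables and small $\epsilon\ge0$.

\emph{Step 2: reduction.} Let $\Pi$ be the orthogonal projection onto $\ker\mathcal L$, which is spanned by $\cos t,\sin t,\cos nt,\sin nt$. Write $X=X_0+\eta\sin nt+Y$, with $\Pi Y=0$, and consider
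\begin{equation}
\mathcal LY+\epsilon(1-\Pi)\mathcal N=0\,,\qquad
\langle\mathcal N,\cos t\rangle=\langle\mathcal N,\cos nt\rangle=\langle\mathcal N,\sin nt\rangle=0\,,\label{ls}
\end{equation}
in the unknowns $(Y,L_1,C_1,\eta)$. At a solution, $\mathcal LX+\epsilon\mathcal N$ is a multiple of $\sin t$. This multiple is zero by (\ref{energy}), because $\langle\sin t,\dot X\rangle=-\pi$. So (\ref{ls}) implies (\ref{four}).

At $\epsilon=0$, take $Y=0$ and $\eta=0$. Then $\mathcal N$ is the even function
\[
\mathcal N_0=L_1\ddot X_0+C_1X_0-2n^2X_0|X_0|^{1/2}\,,
\]
so the sine equation holds for all $L_1,C_1$. The cosine equations are affine in $(L_1,C_1)$, with determinant $\pi^2\beta(n^2-1)\ne0$, and they fix these two numbers.

At this solution, the derivative of the first equation involves only $Y$. It is $\mathcal L$, an isomorphism between the complements of $\ker\mathcal L$ in $H^3$ and $H^{-1}$. The sine equation has zero derivative in $(L_1,C_1)$. The full derivative is therefore invertible provided that
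\[
\langle\mathcal M\sin nt,\sin nt\rangle\ne0\,,\qquad\mathcal M:=L_1\partial_t^2+C_1-3n^2|X_0|^{1/2}\,.
\]
Now $\mathcal M\dot X_0=\dot{\mathcal N}_0$ is orthogonal to $\sin nt$, and $\dot X_0=-\sin t-n\beta\sin nt$. Hence
\[
\langle\mathcal M\sin nt,\sin nt\rangle=\frac{3n}\beta I(\beta)\,,\qquad I(\beta):=\int_0^{2\pi}|X_0|^{1/2}\sin t\sin nt\,dt\,.
\]

\emph{Step 3: nondegeneracy.} For odd $n$, $|\cos nt|\le n|\cos t|$. The formula $|X_0|^{1/2}=|\cos t|^{1/2}(1+\beta\cos nt/\cos t)^{1/2}$ then shows that $I$ is analytic for $|\beta|<1/n$. Integration by parts and Cauchy's beta integral \cite{nist} give
\[
I(0)=\frac{8n}3\int_0^{\pi/2}\cos^{3/2}t\,\cos nt\,dt
=\frac{8n}3\,\frac{\pi\,\Gamma(5/2)}{2^{5/2}\,\Gamma(\frac74+\frac n2)\,\Gamma(\frac74-\frac n2)}\ne0\,.
\]
So the zeros of $I$ are isolated.

\emph{Step 4: conclusion.} Choose an odd $n\ge3$ with $2n/(n^2+1)<1/M$. At $\beta=n^{-3/2}$, we have $\gamma_0(X_0)=n$, and the right-hand side of (\ref{ratio}) at $\epsilon=0$ equals $2n/(n^2+1)$. Choose $\beta$ near $n^{-3/2}$ such that $I(\beta)\ne0$ and this value remains below $1/M$.

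The implicit function theorem solves (\ref{ls}) for small $\epsilon>0$, continuously in $\epsilon$. The resulting $X$ is nonconstant and periodic, and (\ref{four}) shows that it is $C^4$. The parameters $L,a,\gamma,C$ are positive, and $\delta>M\delta_{lin}$ by (\ref{ratio}). The control $u=B(s)\dot\sigma/k_p$ is periodic and nonconstant as well.

Finally, for $\alpha>0$, the scaling $(\sigma,\delta,\kappa_1,\kappa_2)\mapsto(\alpha^2\sigma,\alpha\delta,\alpha\kappa_1,\alpha^2\kappa_2)$ maps solutions of the sliding dynamics to solutions and preserves $\delta/\delta_{lin}$. For small $\alpha$, it ensures $|\dot\sigma|\le\delta_\varrho$, so the orbit is a sliding motion of (\ref{plant})--(\ref{mod}). \qed

\end{document}
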